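\documentclass[11pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\Train}{\operatorname{Train}}

\begin{document}

\title{Optimal Conformal Subgraphs for Variable Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conformal subgraph is a small part of a network that contains a structured outcome, such as a route, with a prescribed probability. Gollapudi, Kollias, Munagala and Vijayaraghavan compute one that loses a factor $1+\kappa$ in miscoverage and a factor $1+1/\kappa$ in size. Their distribution-free size guarantee is for a fixed context and needs a sample as large as the network. In their main setting, where the query changes from one example to the next, they prove only validity.

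We prove an optimal size guarantee in that setting, for every distribution. Let $\cH$ be a class of rules that decide from the context which elements to keep, and let $d$ be its VC dimension. Given an oracle for binary classification over $\cH$, we learn a nested and valid family of randomized subgraphs in polynomial time. At every miscoverage level $\alpha$, it matches the best rule within a factor $1+\kappa$ in \emph{both} miscoverage and expected size. If the rules are at most $O(1/\alpha)$ times larger than the optimum, the number of examples is $O(d/(\alpha\kappa^2))$, up to a logarithm added to $d$, and we prove a matching lower bound. This number depends neither on the size of the network nor on the length of the routes, which is impossible for any method that outputs a member of $\cH$. The main tool is a generalization theorem for bagging. It also gives near-optimal size under coverage constraints on overlapping groups, and the optimal sample complexity of agnostic adversarially robust classification.
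\end{abstract}

\section{Introduction}

Conformal prediction~\cite{VGS} turns a sample of context--outcome pairs into a set that contains the next outcome with probability at least $1-\alpha$. Validity needs only exchangeability and is easy to obtain. The hard part is to make the set small.

Consider a navigation system. The context $X$ describes a query: its endpoints, the traffic, and the route suggested by a model. The outcome $Y$ is the set of road segments that the driver uses. The system should return a small set of segments $K(X)$ that contains \emph{all} of $Y$. The same task arises when $Y$ is an itinerary, the set of labels of a document, or the set of pixels of a lesion.

Gollapudi, Kollias, Munagala and Vijayaraghavan~\cite{GKMV} introduced this task under the name of graph-based conformal compression. With a fixed context it is a densest-subhypergraph problem on the set $V$ of segments, and they show that it is NP-hard. They give a nested family of solutions that loses $1+\kappa$ in miscoverage and $1+1/\kappa$ in size. Their statistical guarantee uses on the order of $|V|/\gamma^2$ examples for a further additive slack $\gamma$ in coverage.

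With variable contexts, the same query may never be seen twice, and the conditional law of $Y$ cannot be estimated. The authors of~\cite{GKMV} remark that size optimality then calls for strong assumptions. They also ask whether a model can be trained directly for compressibility, and they expect the objective to be non-convex.

\subsection{Learning Conformal Subgraphs}

We make no assumption on the distribution, and compete with the best member of a class $\cH$ of rules. A rule is a binary classifier that looks at a context and a segment and decides whether to keep the segment. Covering a route is a conjunction of arbitrarily many such decisions. We show that the problem is nevertheless no harder than binary classification over $\cH$, in computation or in data. There are three contributions.

\textbf{1. Optimal Size at Every Level (Section~\ref{sec:problem}).}
One nested family, learned in polynomial time with a classification oracle, is a $(1+\kappa,1+\kappa)$ bicriteria approximation at all levels $\alpha$ (Theorem~\ref{thm:main}). Its sample size does not involve $|V|$ or $|Y|$, and its dependence on $d$, $\alpha$ and $\kappa$ is optimal (Theorem~\ref{thm:lower}). The training objective is convex.

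Size here means expected size, the usual measure of efficiency in conformal prediction, and each prediction uses one uniform random number. This is how the result coexists with the hardness of the deterministic fixed-context problem, whose approximation ratio we do not improve. If contexts rarely repeat, no randomness is needed after training (Corollary~\ref{cor:det}).

\textbf{2. Generalization without Uniform Convergence (Section~\ref{sec:bag}).}
Even when $d=1$, the coverage of a rule on the training routes may say nothing about its true coverage. We prove that bagging repairs this for \emph{every} learner that returns mixtures of rules. The test loss of the bagged predictor is essentially at most the \emph{training} loss of the base learner, however badly the base learner overfits (Theorem~\ref{thm:bag}). Section~\ref{sec:other} applies this to overlapping groups and to robust classification.

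\textbf{3. Monotonicity at Almost No Cost (Section~\ref{sec:nest}).}
The best rules at different levels need not be nested, and the parametric minimum cuts used in~\cite{GKMV} are not available for a general class. We give a black-box procedure that makes a list of predictors nested while nearly preserving the trade-off achieved by each one.

\subsection{Related Work}

\paragraph{Efficiency in Conformal Prediction.}
Gao, Shan, Srinivas and Vijayaraghavan prove volume optimality against set families of bounded VC dimension~\cite{GSSV1}, and show that it can help to output a set outside the family~\cite{GSSV2}. Their supervised guarantee assumes a good estimate of the conditional distribution. Bai et al.~\cite{Bai} and Kiyani, Pappas and Hassani~\cite{KPH} minimize size over a class of predictors under marginal or group coverage constraints. Their programs are non-convex in general, and their bounds rest on uniform convergence of the coverage events. Example~\ref{ex:proper} shows that this convergence fails at our sample sizes.

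Bach~\cite{Bach} gives a convex loss for set prediction with a submodular notion of size. This includes the number of segments used by a set of routes, and it is the closest antecedent of our training objective. His guarantee is in terms of excess risk over all measurable functions, whereas we compete with a class that may be misspecified.

\paragraph{Rounding and Nesting.}
The $(1+\kappa,1+1/\kappa)$ trade-off from parametric cuts appears earlier for unbalanced cuts~\cite{HKPS}. Rounding at a random threshold goes back to the Lov\'asz extension~\cite{Lovasz}, and Gasparin and Ramdas~\cite{GR} use it to merge prediction sets. Our nesting step follows the game-based approach to omniprediction for binary outcomes~\cite{OKK,GT}, with the weight update of~\cite{CMS}. Lemma~\ref{lem:sort} is what adapts that approach to set-valued outcomes.

\paragraph{Bagging and Robust Learning.}
Conjunctions of $k$ decisions of one classifier also occur in multiple-instance learning, where uniform convergence costs a factor $\log k$~\cite{ST}, and in adversarially robust learning. For the latter, Montasser, Hanneke and Srebro~\cite{MHS} removed the dependence on $k$ at the price of the dual VC dimension, which can be $2^{\Omega(d)}$. Montasser~\cite{Montasser} obtained a bound linear in $d$ by bagging robust empirical risk minimizers. The idea of using bagging against such losses is his.

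Bagging is due to Breiman~\cite{Breiman}. It is known to be stable~\cite{SBW} and to be optimal for realizable classification~\cite{Larsen}. Sharp small-error bounds for ordinary agnostic classification are studied in~\cite{HLZ,MQZ}. Theorem~\ref{thm:bag} gives a bound of that sharp form for conjunctions, and also controls set size independently of $|V|$. Its passage from a leave-one-out bound to a high-probability bound is the reverse-martingale method of~\cite{ACSZ,DKY}. The recent preprints~\cite{Montasser,MQZ} are cited from memory, and no proof here depends on them.

\section{Modeling Variable Contexts}
\label{sec:model}

\subsection{Rules and the Benchmark Class}

Let $V$ be a finite set. As in the hypergraph view of~\cite{GKMV}, we call its elements vertices. Contexts with different networks can be padded to a common $V$. An example is a pair $z=(x,Y)$, where $x$ lies in a countable set $\cX$ of contexts and $Y\subseteq V$. A \emph{rule} is a map $H:\cX\to 2^V$, and we identify sets with their indicator vectors. For a fresh example $(X,Y)$, put
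\[
\miss(H)=\PP\big(Y\not\subseteq H(X)\big),\qquad \size(H)=\E\,|H(X)|.
\]
For a randomized predictor, these quantities also average over its prediction-time randomness.

We fix a class $\cH$ of rules and two positive integers $d$ and $R$. The classifiers $(x,v)\mapsto\mathbf 1[v\in H(x)]$, for $H\in\cH$, have VC dimension at most $d$. Every $H\in\cH$ has $|H(x)|\le R$ for all $x$. The algorithm accesses $\cH$ through a deterministic \emph{classification oracle}. Given finitely many pairs $(x,v)$ with real weights, the oracle returns a rule that minimizes the total weight of the pairs it keeps. We count an oracle call, or an evaluation of a rule, as one step.

\begin{example}
\label{ex:classes}
The oracle runs in polynomial time for the following classes.
\begin{enumerate}
\item There is one context, and $\cH$ consists of all sets of at most $r$ vertices. Here $d=R=r$.
\item A model assigns a score to each pair $(x,v)$, and a rule has one score threshold for each of $p$ road types. Here $d=p$.
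\item A rule is a decision tree of constant depth over $p\ge2$ features of $(x,v)$, such as the detour that $v$ causes or its current congestion. Here $d=O(\log p)$.
\end{enumerate}
One can always take $R=|V|$. A smaller $R$ is obtained by intersecting all rules with a fixed pre-filter, which does not increase $d$.
\end{example}

Some computational assumption on $\cH$ is unavoidable. If $V=\{v\}$ and $Y=\{v\}$ exactly when a binary label equals $1$, then the classification error of $H$ is $2\miss(H)+\size(H)$ minus a constant. So our problem contains agnostic learning of $\cH$.

\subsection{Fractional Rules}

A \emph{fractional rule} is a map $f:\cX\to[0,1]^V$. It predicts the set $\{v:f(x,v)\ge U\}$, where a single $U$, uniform on $(0,1]$, is shared by all vertices. Write $|a|$ for the sum of the coordinates of a nonnegative vector $a$, and define
\[
m(f;z)=\max_{v\in Y}\big(1-f(x,v)\big),\qquad s(f;z)=|f(x)|/R ,
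\]
with $m(f;z)=0$ if $Y$ is empty. Then $\miss(f)=\E\, m(f;Z)$ and $\size(f)=R\,\E\, s(f;Z)$. Both quantities are convex in $f$. We write $\conv(\cH)$ for the finite convex combinations of rules in $\cH$.

\begin{definition}[Loss]
A \emph{loss} is a function $\ell(f;z)=\beta(x)\,m(f;z)+\lambda\, s(f;z)$ with $\beta(x),\lambda\ge0$ and $\beta(x)+\lambda\le1$.
\end{definition}

Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\section{The Contextual Conformal Subgraph Problem}
\label{sec:problem}

The goal is a nested, valid family of predictors whose trade-off between size and miscoverage is nearly as good as that of every rule in $\cH$.

\begin{theorem}[Proved in Appendix~\ref{app:main}]
\label{thm:main}
Let $\kappa,\delta\in(0,1/2]$, and put
\[
\varepsilon=C\,\frac{d+\log(T/\delta)}{\kappa T}.
\]
There is an algorithm that takes $4T$ examples, runs in time polynomial in $T$, $|V|$, $1/\kappa$ and $\log(1/\delta)$, and returns predictors $K_\alpha(x,U)\subseteq V$, for $\alpha\in(0,1)$, with the following properties.
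\begin{enumerate}
\item \textbf{Monotonicity:} If $\alpha'<\alpha$, then $K_\alpha(x,U)\subseteq K_{\alpha'}(x,U)$ for all $x$ and $U$.
\item \textbf{Validity:} If the examples and the test pair are exchangeable, then $\PP(Y\subseteq K_\alpha(X,U))\ge1-\alpha$.
\item \textbf{Optimality:} If they are i.i.d., then the following holds with probability at least $1-\delta$ over training. For all $\alpha$ we have $\miss(K_\alpha)\le(1+\kappa)\alpha+\varepsilon$, and for all $\alpha$ and all $H\in\cH$,
\[
(1+\kappa)\miss(H)+\varepsilon\le\alpha
\quad\Longrightarrow\quad
\size(K_\alpha)\le(1+\kappa)\size(H)+\varepsilon R .
\]
\end{enumerate}
\end{theorem}

To read this as a bicriteria guarantee, suppose that some rule has size $r$ and miscoverage at most $\alpha/(1+2\kappa)$. Then $\size(K_\alpha)\le(1+2\kappa)r$ as soon as
\begin{equation}
\label{eq:samples}
T\ \ge\ C\,\frac{d+\log(T/\delta)}{\kappa^2}\left(\frac1\alpha+\frac Rr\right).
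\end{equation}
For a fixed context, Example~\ref{ex:classes}(1) gives about $r/(\alpha\kappa^2)$ examples. The bound of~\cite{GKMV} at the same coverage slack is $|V|/(\alpha\kappa)^2$.

When $R/r=O(1/\alpha)$, the bound~\eqref{eq:samples} is optimal apart from the logarithm added to $d$.

\begin{theorem}[Proved in Appendix~\ref{app:lower}]
\label{thm:lower}
Let $d\ge1$, $\alpha\le1/4$ and $\kappa\le1/64$. There is a class of VC dimension $d$, all of whose rules have size $R$, with the following property. Suppose that whenever some rule has miscoverage $\alpha$, an algorithm returns with probability at least $7/8$ a randomized predictor of miscoverage at most $(1+\kappa)\alpha$ and size at most $(1+\kappa)R$. Then the algorithm uses $\Omega(d/(\alpha\kappa^2))$ examples. This holds even with one context and $|Y|\le1$.
\end{theorem}

The predictors in Theorem~\ref{thm:main} lie outside $\cH$ and are randomized. The next two examples show that both features are needed. The first adapts a construction of~\cite{MHS}, and the second adapts one of~\cite{GKMV}.

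\begin{example}
\label{ex:proper}
Fix a sample size $t$ and one context. Let $V$ consist of the pairs $(A,i)$ with $i\in A\subset[4t]$ and $|A|=2t$. The route $Y_i$ contains all pairs whose second entry is $i$. The rule $H_A$ omits the pairs whose first entry is $A$. The omitted sets are disjoint, so $d=1$. The rule $H_A$ misses $Y_i$ exactly when $i\in A$.

Choose $A^*$ uniformly, and draw routes $Y_i$ with $i$ uniform outside $A^*$. Then $\miss(H_{A^*})=0$. Given any $t$ examples, each index lies outside $A^*$ with conditional probability at least $1/3$. So every rule in $\cH$ has conditional expected miscoverage at least $1/3$. Since $\log|V|=O(t)$, a learner that selects from $\cH$ needs $\Omega(\log|V|)$ examples.
\end{example}

\begin{example}
Take one context and two disjoint routes with $2$ and $3$ vertices, of probabilities $2/5$ and $3/5$. Regard each route as a rule. For $\kappa<1/10$, the only set within a factor $1+\kappa$ of either rule, in both size and miscoverage, is that route itself. No deterministic nested family contains both.
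\end{example}

\section{Algorithm for Contextual Conformal Subgraphs}
\label{sec:algorithm}

We use a grid of trade-offs between the two objectives:
\[
\lambda_j=j/T,\qquad \ell_j=(1-\lambda_j)\,m+\lambda_j\, s,\qquad j=0,\dots,T.
\]
The first $2T$ examples are used to learn one fractional rule for each $j<T$. The next $T$ make these rules nested, and the last $T$ are used for calibration. In this section $\kappa\le1/8$. Theorem~\ref{thm:main} follows by running the algorithm with $\kappa/C$ and $\delta/C$.

\subsection{Convex Training}

Minimizing the empirical loss over $\cH$ may be hard even when the oracle is easy. Over $\conv(\cH)$ the problem is convex, and the oracle optimizes linear functions.

\begin{lemma}[Proved in Appendix~\ref{app:fit}]
\label{lem:fit}
Let $\Phi(a)$ be the maximum of $G$ functions, each of the form $\sum_{i=1}^N\ell(a;z_i)$ plus a constant, for some loss $\ell$. In time polynomial in $N$, $G$ and $|V|$, one can find $a\in\conv(\cH)$ with $\Phi(a)\le\min_{H\in\cH}\Phi(H)+1$.
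\end{lemma}

Let $\Fit_j$ be this procedure for the single loss $\ell_j$. It sorts its input first, so that its output depends only on the multiset of examples.

\subsection{Bagging and Generalization}
\label{sec:bag}

Let $\Fit$ be any deterministic map from multisets of examples to $\conv(\cH)$. Given examples $z_1,\dots,z_{2T}$ and a set $B$ of indices, called a \emph{bag}, write $a_B=\Fit(\{z_i:i\in B\})$. Define the clipping function
\[
\psi(y)=\min\Big\{1,\max\Big\{0,\frac{y-2\kappa}{1-4\kappa}\Big\}\Big\}.
\]
The bagged predictor is built as follows.
\begin{enumerate}
\item For each $t=T+1,\dots,2T$, draw $M=\lceil\kappa^{-2}\ln(2|V|T/\delta)\rceil$ independent uniformly random bags $B\subseteq[t-1]$. Let $\tilde a_t$ be the average of the corresponding $a_B$.
\item Return $f=\frac1T\sum_t\psi(\tilde a_t)$, where $\psi$ is applied to each coordinate.
\end{enumerate}
Since $\psi(y)\le2y$, we have $|f(x)|\le2R$ for every $x$. The average training loss of the base learner is
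\[
\Train(\ell)=\frac1T\sum_{t=T+1}^{2T}\ \frac2t\ \E_{B\subseteq[t]}\sum_{i\in B}\ell(a_B;z_i),
\]
where $B$ is uniform and $t/2$ is its expected size.

\begin{theorem}[Proved in Appendix~\ref{app:bag}]
\label{thm:bag}
Fix any map $\Fit$, any loss $\ell$, and $\delta\le1/2$. If the examples are i.i.d., then with probability at least $1-3\delta$,
\[
\E\,\ell(f;Z)\ \le\ (1+C\kappa)\Train(\ell)+C\,\frac{d+\log(1/\delta)}{\kappa T}.
\]
\end{theorem}

The idea is as follows. Hold out example $i$, and average the base learner over all bags that avoid it. Whether this average covers $Y_i$ is decided by a single vertex $v_i\in Y_i$, the one with the lowest value. This vertex depends on the sample but \emph{not on any particular bag}. We can therefore fix the vertices $v_i$ first and draw the bag afterwards. The bag then splits a fixed list of pairs $(x_i,v_i)$ at random, and ordinary VC theory says that no rule can treat the two halves very differently. Inside the bag, omitting $v_i$ is a training error. Clipping discards small differences between the halves, which gives the rate $d/(\kappa T)$ and removes $|V|$ from the bound on size.

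Let $b_j$ be the bagged predictor obtained from $\Fit_j$, with $\delta/T$ in place of $\delta$.

\subsection{Sorting and Monotonicity}
\label{sec:nest}

The rules $b_0,\dots,b_{T-1}$ need not be nested. For any weighting of the losses, they can be rearranged into nested rules that are at least as good on \emph{every} example.

\begin{lemma}[Proved in Appendix~\ref{app:sort}]
\label{lem:sort}
Let $b_0,\dots,b_{T-1}$ be fractional rules with $|b_j(x)|\le2R$, and let $p_0,\dots,p_{T-1}>0$. There are fractional rules $c_0\ge c_1\ge\dots\ge c_{T-1}$ with $|c_j(x)|\le2R$, computable at each $x$ in polynomial time, such that for every example $z$,
\[
\sum_jp_j\,\ell_j(c_j;z)\le\sum_jp_j\,\ell_j(b_j;z).
\]
\end{lemma}

To serve all the losses at once, we shift weight toward those that are being hurt. Let $z'_1,\dots,z'_T$ be the second batch of examples, and start with $p_{1,j}=1$ for all $j<T$. In round $t$, let $c_{t,j}$ be the rules given by Lemma~\ref{lem:sort} for the weights $p_{t,j}$, and set
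\[
p_{t+1,j}=p_{t,j}\Big(1+\frac\kappa4\,\big(\ell_j(c_{t,j};z'_t)-\ell_j(b_j;z'_t)\big)\Big).
\]
Finally put $\bar c_j=\frac1T\sum_tc_{t,j}$ and $\bar c_T=0$. These rules satisfy $\bar c_0\ge\dots\ge\bar c_T$.

\subsection{Calibration}

Let $f_\theta$, for $\theta\in[0,1]$, be the piecewise linear path through $\bar c_T=0,\bar c_{T-1},\dots,\bar c_0$ and the all-ones rule, in this order. It is nondecreasing in $\theta$. Give each of the last $T$ examples its own uniform $U_i$ and the score
\[
\eta_i=\min\{\theta:\ f_\theta(x_i,v)\ge U_i\text{ for all }v\in Y_i\}.
\]
Let $\hat\theta_\alpha$ be the $\lceil(1-\alpha)(T+1)\rceil$-th smallest score, or $1$ if that rank exceeds $T$. The output is
\[
K_\alpha(x,U)=\{v:\ f_{\hat\theta_\alpha}(x,v)\ge U\}.
\]

\subsection{Other Prediction Models}
\label{sec:other}

\paragraph{Deterministic Predictions.}
When contexts are diverse, $U$ can be replaced by a hash of the context that is chosen during training.

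\begin{corollary}[Proved in Appendix~\ref{app:other}]
\label{cor:det}
The algorithm can return predictors $K_\alpha(x)$ that do not use $U$ and satisfy parts 1 and 2 of Theorem~\ref{thm:main}. They also satisfy part 3 if two independent contexts coincide with probability at most $\delta/(12T^3|V|^3)$.
\end{corollary}

\paragraph{Overlapping Groups.}
Conditional coverage is handled in~\cite{GKMV} by treating disjoint categories separately. Since Theorem~\ref{thm:bag} allows any base learner, we can impose constraints on overlapping groups and keep the size guarantee. This result concerns a single level $\alpha$.

\begin{corollary}[Proved in Appendix~\ref{app:other}]
\label{cor:groups}
Let $\cG$ be a finite family of subsets of $\cX$, let $\kappa,\delta\in(0,1/2]$, and put $\varepsilon=C(d+\log(T|\cG|/\delta))/(\kappa T)$. Suppose that $H\in\cH$ has miscoverage at most $\alpha$ conditionally on each $g\in\cG$. A polynomial-time algorithm, given $\alpha$ and $2T$ i.i.d.\ examples, returns a randomized predictor $K$ such that, with probability at least $1-\delta$,
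\[
\size(K)\le(1+\kappa)\size(H)+\varepsilon R
\]
and
\[
\PP\big(Y\not\subseteq K(X,U)\mid X\in g\big)\le(1+\kappa)\alpha+\frac{\varepsilon}{\PP(X\in g)}\qquad\text{for all }g\in\cG .
\]
\end{corollary}

\paragraph{Robust Classification.}
Suppose that each point $x$ of a countable domain has a nonempty set $\mathcal U(x)$ of perturbations. A classifier makes a robust error on $(x,y)$ if it disagrees with $y$ somewhere in $\mathcal U(x)$. The following bound matches the lower bound for ordinary agnostic learning, which is the case $\mathcal U(x)=\{x\}$.

\begin{corollary}[Proved in Appendix~\ref{app:other}]
\label{cor:robust}
For every binary class of VC dimension $d$ and every $\mathcal U$, a sample of size $O((d+\log(1/\delta))/\gamma^2)$ suffices to learn, with probability at least $1-\delta$, a deterministic classifier whose robust error exceeds the best in the class by at most $\gamma$.
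\end{corollary}

\section{Conclusion}

When size is measured in expectation, covering a whole route in a changing context takes essentially no more data than covering a single label. It needs no oracle beyond binary classification, and nestedness costs only an additive logarithm.

We do not know whether that logarithm or the term $R/r$ in~\eqref{eq:samples} is necessary. The running time is a large polynomial, and a practical version would need far fewer calls to the base learner. It is also open what can be learned under a hard limit on the size of every prediction, where the difficulty of densest subgraph problems returns.

\appendix

\section{Proof of Lemma~\ref{lem:fit}}
\label{app:fit}

The function $\Phi$ depends only on the vector $(a(x_i,v))_{i,v}\in[0,1]^{N|V|}$. Replace the outer maximum, and the maximum inside each term $m(a;z_i)$, by the soft maximum $\tau^{-1}\ln\sum_ke^{\tau y_k}$, with $\tau=4(N+1)\ln(2G|V|)$. The resulting function is convex and lies between $\Phi$ and $\Phi+1/4$. Its gradient is efficiently computable and is $L$-Lipschitz for a polynomially bounded $L$.

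On a convex set of diameter $D$, the Frank--Wolfe method has error at most $2LD^2/(J+2)$ after $J$ linear minimizations~\cite{Jaggi}. Here $D^2\le N|V|$, and a linear minimization over $\conv(\cH)$ is one oracle call. Polynomially many steps make the error at most $1/2$. \qed

\section{Proof of Theorem~\ref{thm:bag}}
\label{app:bag}

We use three standard facts.

\begin{itemize}
\item \emph{Haussler's bound}~\cite{Haussler}. Let $\nu$ be a probability measure and $\rho\in(0,1]$. A class of sets of VC dimension at most $d$ has a $\rho$-net of size at most $(C/\rho)^d$ for the distance $\nu(H\triangle H')$.

\item \emph{Dudley's inequality}~\cite[Chapter 8]{Vershynin}. Let $\sigma$ be a vector of independent uniform signs, and let $\mathcal T$ be a finite set of vectors with Euclidean covering numbers $\mathcal N(u)$. Then $\E\max_{y\in\mathcal T}\langle\sigma,y\rangle\le C\int_0^{\operatorname{diam}\mathcal T}\sqrt{\log\mathcal N(u)}\,du$.

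\item \emph{The multiplicative Chernoff bound for martingales.} Let $W_1,\dots,W_n\in[0,2]$ be adapted to a filtration, with conditional means $\mu_1,\dots,\mu_n$. For $\kappa\le1$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:chernoff}
\sum W_i\le(1+\kappa)\sum\mu_i+\frac C\kappa\ln\frac2\delta
\quad\text{and}\quad
\sum\mu_i\le(1+\kappa)\sum W_i+\frac C\kappa\ln\frac2\delta .
\end{equation}
\end{itemize}

\subsection{Stability of the Average}

In this subsection and the next, $z_1,\dots,z_N$ is an arbitrary fixed list of examples. The only randomness is a uniform bag $B\subseteq[N]$. Define vectors in $[0,1]^V$ by
\[
a_i^+=\E[a_B(x_i)\mid i\in B],\qquad a_i^-=\E[a_B(x_i)\mid i\notin B].
\]

\begin{lemma}
\label{lem:stable}
Let $w_1,\dots,w_N$ be nonnegative vectors indexed by $V$, with $\langle w_i,H(x_i)\rangle\le1$ for all $H\in\cH$. Put $\Delta_i=\langle w_i,a_i^+-a_i^-\rangle$. Then
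\[
\sum_{i=1}^N\big(|\Delta_i|-\kappa|w_i|\big)_+\le\frac{Cd}\kappa .
\]
\end{lemma}

\begin{proof}
Discard the indices with $w_i=0$. If $|w_i|<1$, scale $w_i$ up so that $|w_i|=1$. This preserves the hypothesis and does not decrease the $i$-th term. For $k\ge0$, let $I_k=\{i:2^k\le|w_i|<2^{k+1}\}$.

Let $\sigma_i=1$ if $i\in B$, and $\sigma_i=-1$ otherwise. Then $\Delta_i=2\,\E[\sigma_i\langle w_i,a_B(x_i)\rangle]$. Let $(y_i)_{i\in I_k}$ be any vector of Euclidean norm one. Since $a_B\in\conv(\cH)$,
\begin{equation}
\label{eq:rad}
\sum_{i\in I_k}y_i\Delta_i\le2\,\E\max_{H\in\cH}\sum_{i\in I_k}\sigma_iy_i\langle w_i,H(x_i)\rangle .
\end{equation}

All the inner products lie in $[0,1]$. So the vectors $(y_i\langle w_i,H(x_i)\rangle)_{i\in I_k}$ form a set of diameter at most $1$, and the squared distance between the vectors of $H$ and $H'$ is at most
\[
\sum_{i\in I_k}y_i^2\,\big|\langle w_i,H(x_i)-H'(x_i)\rangle\big|\le\nu(H\triangle H').
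\]
Here rules are viewed as subsets of $\cX\times V$, and the measure $\nu$ receives mass $y_i^2w_i(v)$ at $(x_i,v)$ for each $i\in I_k$ and $v\in V$. Its total mass is less than $2^{k+1}$. Haussler's bound gives $\mathcal N(u)\le(C2^{k+1}/u^2)^d$. By Dudley's inequality, the right side of~\eqref{eq:rad} is at most $C\sqrt{d(k+1)}$. Maximizing over $y$ gives
\[
\sum_{i\in I_k}\Delta_i^2\le Cd(k+1).
\]
Finally, $(u-b)_+\le u^2/(4b)$ for all $b>0$. Hence the sum in the lemma is at most
\[
\sum_{k\ge0}\frac{Cd(k+1)}{4\kappa2^k}\le\frac{Cd}\kappa. \qedhere
\]
\end{proof}

\subsection{The Leave-One-Out Bound}

For a vector $a\in[0,1]^V$ and an example $z=(x,Y)$, define the \emph{trimmed} quantities
\[
m^\kappa(a;z)=\max_{v\in Y}\big(1-a(v)-\kappa\big)_+,\qquad
s^\kappa(a;z)=\frac1R\sum_v\big(a(v)-\kappa\big)_+ ,
\]
and $\ell^\kappa=\beta(x)m^\kappa+\lambda s^\kappa$. If $|a|\le R$, then $\ell^\kappa\in[0,1]$.

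\begin{lemma}
\label{lem:loo}
For every list of examples,
\[
\sum_{i=1}^N\ell^\kappa(a_i^-;z_i)\le2\,\E\sum_{i\in B}\ell(a_B;z_i)+\frac{Cd}\kappa .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:stable} twice. Both times the vectors $w_i$ depend on the list but not on $B$.

\emph{Miscoverage.} If $m^\kappa(a_i^-;z_i)=0$, put $w_i=0$. Otherwise let $v_i$ minimize $a_i^-$ over $Y_i$, and let $w_i$ be the indicator vector of $v_i$. Then
\[
m^\kappa(a_i^-;z_i)=1-a_i^+(v_i)+\Delta_i-\kappa .
\]
For every bag we have $1-a_B(x_i,v_i)\le m(a_B;z_i)$. So in both cases
\[
m^\kappa(a_i^-;z_i)\le\E[m(a_B;z_i)\mid i\in B]+\big(|\Delta_i|-\kappa|w_i|\big)_+ .
\]

\emph{Size.} Now let $w_i$ be $1/R$ times the indicator vector of $\{v:a_i^-(v)>\kappa\}$. The hypothesis of Lemma~\ref{lem:stable} holds because $|H(x_i)|\le R$. We have
\[
s^\kappa(a_i^-;z_i)=\langle w_i,a_i^+\rangle-\Delta_i-\kappa|w_i|
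\le\E[s(a_B;z_i)\mid i\in B]+\big(|\Delta_i|-\kappa|w_i|\big)_+ .
\]

Multiply the two bounds by $\beta(x_i)$ and $\lambda$, which lie in $[0,1]$, and sum over $i$. The error terms total at most $Cd/\kappa$. Since $\PP(i\in B)=1/2$, the main terms total $2\,\E\sum_{i\in B}\ell(a_B;z_i)$.
\end{proof}

\subsection{From Leave-One-Out to Test Loss}

Now let the examples be i.i.d. For $T<t\le2T$, let $a_t$ be the exact average of $a_B$ over all $B\subseteq[t-1]$. It depends only on the multiset $\{z_1,\dots,z_{t-1}\}$. Put $W_t=\ell^\kappa(a_t(x_t);z_t)$. We apply~\eqref{eq:chernoff} to these variables under two filtrations.

\emph{Forward.} Given $z_1,\dots,z_{t-1}$, the mean of $W_t$ is $L_t:=\E_Z\,\ell^\kappa(a_t(X);Z)$. So with probability at least $1-\delta$,
\[
\sum_tL_t\le(1+\kappa)\sum_tW_t+\frac C\kappa\ln\frac2\delta .
\]

\emph{Backward.} Let $\mathcal F_t$ be generated by the multiset $\{z_1,\dots,z_t\}$ and the sequence $z_{t+1},\dots,z_{2T}$. These $\sigma$-fields grow as $t$ decreases, and $W_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the example $z_t$ is a uniform element of the multiset. Hence $\E[W_t\mid\mathcal F_t]$ is $1/t$ times the left side of Lemma~\ref{lem:loo} with $N=t$. It follows that $\sum_t\E[W_t\mid\mathcal F_t]\le T\Train(\ell)+Cd/\kappa$. So with probability at least $1-\delta$,
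\[
\sum_tW_t\le(1+\kappa)\,T\Train(\ell)+\frac C\kappa\Big(d+\ln\frac2\delta\Big).
\]

\emph{Sampled bags.} Call a context $x$ \emph{bad for $t$} if $\tilde a_t(x)$ and $a_t(x)$ differ by more than $\kappa$ in some coordinate. By Hoeffding's inequality, this has probability at most $2|V|e^{-2M\kappa^2}\le\delta/T$ over the sampled bags. By Markov's inequality, with probability at least $1-\delta$, the average over $t$ of $\PP_X(X\text{ is bad for }t)$ is at most $1/T$.

If $x$ is not bad for $t$, then in each coordinate
\[
\psi(\tilde a_t)\le\frac{(a_t-\kappa)_+}{1-4\kappa},\qquad
1-\psi(\tilde a_t)\le\frac{(1-a_t-\kappa)_+}{1-4\kappa}.
\]
Therefore $\ell(\psi(\tilde a_t);z)\le\ell^\kappa(a_t(x);z)/(1-4\kappa)$. If $x$ is bad, the loss is still at most $2$. By convexity,
\[
\E\,\ell(f;Z)\le\frac1{(1-4\kappa)T}\sum_tL_t+\frac2T .
\]
Combining this with the forward and backward bounds proves the theorem. \qed

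\medskip
We record one more estimate for later use. For a fixed function $h(z)\in[0,1]$,
\[
\frac1T\sum_{t=T+1}^{2T}\frac2t\,\E_{B\subseteq[t]}\sum_{i\in B}h(z_i)=\frac1T\sum_{i=1}^{2T}\omega_ih(z_i),
\qquad\text{where }\ \omega_i=\sum_{t=\max(i,T+1)}^{2T}\frac1t .
\]
The weights $\omega_i$ lie in $[0,1]$ and sum to $T$. By~\eqref{eq:chernoff}, with probability at least $1-\delta$,
\begin{equation}
\label{eq:fixed}
\frac1T\sum_i\omega_ih(z_i)\le(1+\kappa)\,\E h(Z)+\frac C{\kappa T}\ln\frac2\delta .
\end{equation}

\section{Proof of Lemma~\ref{lem:sort}}
\label{app:sort}

Fix a context and drop it from the notation. Let $q_j$ be proportional to $p_j(1-\lambda_j)$, with $\sum_jq_j=1$. Let $Q_j=q_0+\dots+q_j$ and $Q_{-1}=0$. The numbers $\pi_j=\lambda_j/(1-\lambda_j)$ increase with $j$. It suffices to find nested vectors $c_j$ with $|c_j|\le2R$ such that, for every route,
\begin{equation}
\label{eq:two}
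\sum_jq_j\,m(c_j;z)\le\sum_jq_j\,m(b_j;z)
\qquad\text{and}\qquad
\sum_jq_j\pi_j|c_j|\le\sum_jq_j\pi_j|b_j| .
\end{equation}

\paragraph{Construction.}
Let $\bar b=\sum_jq_jb_j$. For $u\in[0,1]$, let $A_0(u)$ be the vector with coordinates $\min\{\bar b(v),u\}$. If $|A_0(u)|\le2Ru$ for all $u$, put $u_0=0$. Otherwise, since $|A_0(1)|\le2R$, there is $u_0\in(0,1]$ with $|A_0(u_0)|=2Ru_0$. Define $A(u)=A_0(u)$ for $u\ge u_0$, and $A(u)=(u/u_0)A_0(u_0)$ for $u<u_0$.

Each coordinate of $A$ is concave with slopes in $[0,1]$, and $A(0)=0$ and $A(1)=\bar b$. Because $|A_0(u)|/u$ is nonincreasing,
\begin{equation}
\label{eq:mass}
|A(u)|=\min\{|A_0(u)|,\,2Ru\}.
\end{equation}
Set
\[
c_j=\frac{A(Q_j)-A(Q_{j-1})}{q_j}.
\]
Concavity gives $1\ge c_0\ge c_1\ge\dots\ge0$. By~\eqref{eq:mass}, $|c_j|\le|c_0|\le2R$. Also $\sum_jq_jc_j=\bar b$.

\paragraph{Miscoverage.}
Assume that $Y$ is nonempty, and let $v^*$ minimize $\bar b$ over $Y$. The slope of coordinate $v$ of $A$ is $\min\{\bar b(v),u_0\}/u_0$ for $u<u_0$, and it is $\mathbf 1[\bar b(v)>u]$ for almost every $u>u_0$. So $c_j(v)$ is a nondecreasing function of $\bar b(v)$, and $v^*$ minimizes every $c_j$ over $Y$. Therefore
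\[
\sum_jq_j\,m(c_j;z)=1-\bar b(v^*)=\sum_jq_j\big(1-b_j(v^*)\big)\le\sum_jq_j\,m(b_j;z).
\]

\paragraph{Size.}
The vector $\sum_{i\le j}q_ib_i$ is at most $A_0(Q_j)$ in each coordinate, and its coordinates sum to at most $2RQ_j$. By~\eqref{eq:mass},
\[
S_j:=\sum_{i\le j}q_i\big(|c_i|-|b_i|\big)\ge0,\qquad S_{T-1}=0 .
\]
Summation by parts gives
\[
\sum_jq_j\pi_j\big(|c_j|-|b_j|\big)=-\sum_{j<T-1}(\pi_{j+1}-\pi_j)S_j\le0 .
\]
This proves~\eqref{eq:two}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

The algorithm makes $T^2M$ calls to Lemma~\ref{lem:fit}, and its other steps take polynomial time. Monotonicity holds because $f_\theta$ is nondecreasing in $\theta$ and $\hat\theta_\alpha$ is nonincreasing in $\alpha$.

For validity, condition on the first $3T$ examples and on the sampled bags. The $T$ calibration scores and the test score are then exchangeable. So the test score is at most $\hat\theta_\alpha$ with probability at least $1-\alpha$, and this is the event $Y\subseteq K_\alpha(X,U)$.

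It remains to prove optimality. Put $\varepsilon_0=(d+\log(T/\delta))/(\kappa T)$, and write $P\lessapprox Q$ for $P\le(1+C\kappa)Q+C\varepsilon_0$. Let $L_j(f)=\E\,\ell_j(f;Z)$. We use $O(T)$ events below, each of failure probability $O(\delta/T)$, and assume that all of them hold.

\paragraph{Step 1: each $b_j$ is nearly optimal for its loss.}
Fix a rule $H_j$ whose value $L_j(H_j)$ is within $1/T$ of the infimum over $\cH$. On every bag, the total loss of $\Fit_j$ exceeds that of $H_j$ by at most $1$. By~\eqref{eq:fixed}, $\Train(\ell_j)\lessapprox L_j(H_j)$. Theorem~\ref{thm:bag} then gives $L_j(b_j)\lessapprox L_j(H)$ for all $j<T$ and all $H\in\cH$.

\paragraph{Step 2: nesting preserves this.}
Let $r_{t,j}=\ell_j(c_{t,j};z'_t)-\ell_j(b_j;z'_t)\in[-2,2]$. Lemma~\ref{lem:sort} says that $\sum_jp_{t,j}r_{t,j}\le0$, so the total weight never increases. Hence $p_{T+1,j}\le T$ for every $j$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
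\[
\sum_tr_{t,j}\le\frac{4\ln T}\kappa+\frac\kappa4\sum_tr_{t,j}^2
\le\frac{4\ln T}\kappa+\frac\kappa2\sum_t\big(\ell_j(c_{t,j};z'_t)+\ell_j(b_j;z'_t)\big).
\]
The rules $c_{t,j}$ and $b_j$ are determined before $z'_t$ is seen. By convexity, the last display, and two applications of~\eqref{eq:chernoff},
\[
L_j(\bar c_j)\le\frac1T\sum_tL_j(c_{t,j})
\lessapprox\frac1T\sum_t\ell_j(c_{t,j};z'_t)
\lessapprox\frac1T\sum_t\ell_j(b_j;z'_t)
\lessapprox L_j(b_j).
\]
So $L_j(\bar c_j)\lessapprox L_j(H)$ for all $H$ and all $j<T$. This also holds for $j=T$, because $L_T(\bar c_T)=0$.

\paragraph{Step 3: one point of the path nearly dominates each rule.}
Fix $H\in\cH$, and put
\[
\mu=(1+C\kappa)\miss(H)+C\varepsilon_0,\qquad
\zeta=(1+C\kappa)\size(H)/R+C\varepsilon_0 .
\]
On $H$ and on every $\bar c_i$, the functions $L_j$ and $L_{j+1}$ differ by at most $2/T$. For a large enough constant $C$, Step 2 therefore gives
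\begin{equation}
\label{eq:pair}
\max\{L_j(\bar c_j),\,L_j(\bar c_{j+1})\}\le(1-\lambda_j)\mu+\lambda_j\zeta\qquad\text{for all }j<T .
\end{equation}

We claim that some $\theta_H$ has $\miss(f_{\theta_H})\le\mu$ and $\size(f_{\theta_H})\le\zeta R$. If $\size(\bar c_0)\le\zeta R$, take $f_{\theta_H}=\bar c_0$ and use~\eqref{eq:pair} with $\lambda_0=0$. Otherwise there is $j<T$ with $\size(\bar c_j)>\zeta R\ge\size(\bar c_{j+1})$. Let $f_{\theta_H}$ be the point between these two rules that has size exactly $\zeta R$. By convexity and~\eqref{eq:pair},
\[
(1-\lambda_j)\miss(f_{\theta_H})+\lambda_j\zeta\le(1-\lambda_j)\mu+\lambda_j\zeta .
\]
Since $\lambda_j<1$, the claim follows.

\paragraph{Step 4: calibration stops by that point.}
Let $n(\theta)$ be the fraction of calibration scores that exceed $\theta$. Its mean is $\miss(f_\theta)$, which is continuous and nonincreasing in $\theta$. Choose a grid of $T+1$ points from $0$ to $1$ such that $\miss(f_\theta)$ changes by at most $1/T$ between neighbors. Apply~\eqref{eq:chernoff} at the grid points. By monotonicity, for all $\theta$,
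\[
n(\theta)\lessapprox\miss(f_\theta)\qquad\text{and}\qquad\miss(f_\theta)\lessapprox n(\theta).
\]

The definition of $\hat\theta_\alpha$ gives $n(\hat\theta_\alpha)\le\alpha$, and so $\miss(K_\alpha)\lessapprox\alpha$. It also gives $\hat\theta_\alpha\le\theta$ whenever $n(\theta)\le\alpha-2/T$. Since $n(\theta_H)\lessapprox\miss(H)$, the condition $(1+C\kappa)\miss(H)+C\varepsilon_0\le\alpha$, with a large enough $C$, implies $\hat\theta_\alpha\le\theta_H$. In that case $\size(K_\alpha)\le\zeta R$.

Running the algorithm with $\kappa/C$ and $\delta/C$ gives the statement. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Let $V=[d]\times\{\pm1\}$. For $\xi\in\{\pm1\}^d$, let $H_\xi=\{(j,\xi_j):j\in[d]\}$. This class has VC dimension $d$, and every rule has size $R=d$. Put $\rho=64\kappa\le1$. Under the distribution $\mathcal D_\xi$, for each $j$, the route is $\{(j,\xi_j)\}$ with probability $(1+\rho)\alpha/d$ and $\{(j,-\xi_j)\}$ with probability $\alpha/d$. Otherwise the route is empty. Then $\miss(H_\xi)=\alpha$.

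Suppose that the returned predictor includes vertex $v$ with probability $f(v)$, and let $E=\sum_j(1-f(j,\xi_j))$. Its size is $|f|$, and its miscoverage is $(\alpha/d)(2d-|f|+\rho E)$. If it meets both guarantees, then $\rho E\le2\kappa d$, so $E\le d/32$. Moreover, $\sum_jf(j,-\xi_j)=|f|-d+E\le\kappa d+E$.

Estimate $\xi_j$ by a sign that maximizes $f(j,\cdot)$. A wrong estimate forces $1-f(j,\xi_j)+f(j,-\xi_j)\ge1$. So a successful run has at most $2E+\kappa d<d/8$ wrong estimates. Counting failed runs too, the expected number of wrong estimates is at most $d/4$ for every $\xi$.

If $\xi$ and $\xi'$ differ in one coordinate, the Kullback--Leibler divergence between $\mathcal D_\xi$ and $\mathcal D_{\xi'}$ is $(\rho\alpha/d)\ln(1+\rho)\le\rho^2\alpha/d$. With $N$ examples and uniform $\xi$, Pinsker's inequality shows that each estimate is wrong with probability at least $\frac12\big(1-\sqrt{N\rho^2\alpha/(2d)}\big)$. This quantity must be at most $1/4$, so $N\ge d/(2\rho^2\alpha)$. \qed

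\section{Proofs of the Corollaries}
\label{app:other}

\paragraph{Proof of Corollary~\ref{cor:det}.}
Encode contexts as integers. Draw $\xi_0,\xi_1$ uniformly from $[0,1]$, and use $U(x)=\xi_0+x\xi_1\bmod 1$ in both calibration and prediction. The values $U(x)$ are uniform and pairwise independent. Given $\xi_0$ and $\xi_1$, the scores remain exchangeable, so monotonicity and validity are unchanged.

Let $\chi$ be the probability that two independent contexts coincide. For fixed $\theta$, the miscoverage and size of the hashed predictor have means $\miss(f_\theta)$ and $\size(f_\theta)$ over the hash. By pairwise independence, their variances are at most $\chi|V|^2$. Choose at most $3T|V|$ values of $\theta$, including $0$ and $1$, such that both means change by at most $1/T$ between neighbors. By Chebyshev's inequality, all deviations at these values are at most $1/T$, except with probability $6\chi T^3|V|^3\le\delta/2$.

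By monotonicity, the deviations are then at most $2/T$ for every $\theta$. So the conclusion of Step 3 of Appendix~\ref{app:main} holds for the hashed predictor up to an additive $2/T$. The grid in Step 4 has gaps $O(1/T)$ in hashed miscoverage, and that step applies unchanged. \qed

\paragraph{Proof of Corollary~\ref{cor:groups}.}
Use the losses $s$ and $m_g=\mathbf 1[x\in g]\,m$. Put $\Lambda=(C/\kappa)\ln(2T|\cG|/\delta)$. For a bag $B$, let $n_g$ be the number of its contexts that lie in $g$. For each integer $k$ with $0\le k\le|B|R$, define
\[
\Phi_k(a)=\max\Big\{\sum_{i\in B}s(a;z_i)-\frac kR,\ \ \max_{g\in\cG}\Big[\sum_{i\in B}m_g(a;z_i)-(1+\kappa)\alpha n_g-\Lambda\Big]\Big\}.
\]
The base learner applies Lemma~\ref{lem:fit} to each $\Phi_k$. It returns the solution for the smallest $k$ at which the value found is at most $1$, or a fixed rule if there is no such $k$. The predictor $K$ is given by the bagged version of this learner.

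Call $B$ \emph{good} if $\sum_{i\in B}m_g(H;z_i)\le(1+\kappa)\alpha n_g+\Lambda$ for all $g$. On a good bag, $\Phi_k(H)\le0$ for $k=\sum_{i\in B}|H(x_i)|$. Hence
\[
\sum_{i\in B}s(a_B;z_i)\le\sum_{i\in B}s(H;z_i)+1,\qquad
\sum_{i\in B}m_g(a_B;z_i)\le(1+\kappa)\alpha n_g+\Lambda+1 .
\]

Fix $B$ and $g$, and condition on which contexts lie in $g$. The misses of $H$ on these examples are independent, each with probability at most $\alpha$. By~\eqref{eq:chernoff} and a union bound over $g$, each bag is good except with probability $\delta/T$. By Markov's inequality, with probability at least $1-\delta$, the fraction of bags $B\subseteq[t]$ that are not good, averaged over $t$, is at most $1/T$. Those bags contribute at most $2/T$ to any training loss.

Apply~\eqref{eq:fixed} to $h=s(H;\cdot)$ and to each $h=\alpha\mathbf 1[x\in g]$, with $\delta/|\cG|$ in place of $\delta$. This gives
\[
\Train(s)\le(1+C\kappa)\size(H)/R+C\varepsilon,\qquad
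\Train(m_g)\le(1+C\kappa)\,\alpha\,\PP(X\in g)+C\varepsilon .
\]
Theorem~\ref{thm:bag}, applied to these $|\cG|+1$ losses with $\delta/|\cG|$ in place of $\delta$, transfers the bounds to $K$. Rescaling $\kappa$ and $\delta$ by constants completes the proof. \qed

\paragraph{Proof of Corollary~\ref{cor:robust}.}
Take one context, let $V$ be the domain, and view classifiers as subsets of $V$. Use the convex function
\[
\ell(f;(x,y))=\sup_{v\in\mathcal U(x)}|f(v)-y|,
\]
with trimmed version $(\ell-\kappa)_+$. It equals the probability over $U$ that the classifier $\mathbf 1[f\ge U]$ makes a robust error. Let $\Fit$ minimize the number of robust training errors over the class. Use the exact averages $a_t$ in place of $\tilde a_t$, so that $V$ need not be finite.

In Lemma~\ref{lem:loo}, let $w_i$ be the indicator of a point of $\mathcal U(x_i)$ that attains the supremum for $a_i^-$ within $1/N$. Lemma~\ref{lem:stable} bounds $|\Delta_i|$, so the miscoverage argument applies to both labels, with an additional error of at most $1$. The rest of Appendix~\ref{app:bag} is unchanged.

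Take $\kappa=\gamma/C$ and $T=C(d+\log(1/\delta))/\gamma^2$, and apply~\eqref{eq:fixed} to a classifier whose robust error is within $\gamma/8$ of the optimum. With probability at least $1-\delta/2$, the expected loss of the bagged $f$ exceeds the optimum by at most $\gamma/2$. Some fixed threshold $u$ does at least as well as the random one.

For each label, the robust error events of $\mathbf 1[f\ge u]$ are nested in $u$, so they form a class of VC dimension at most one. A further $O(\log(1/\delta)/\gamma^2)$ examples therefore estimate the errors of all thresholds within $\gamma/4$, with probability at least $1-\delta/2$. Return the classifier whose threshold has the smallest estimated error. \qed

\end{document}
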